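# On the relaxation time of Nesterov's nonsmooth Chebyshev–Rosenbrock function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long noisy subgradient flow takes to reach equilibrium on Nesterov's piecewise linear Chebyshev–Rosenbrock function, restricted to the box $[-1,1]^n$. The function has only one local minimizer, so for fixed $n$ the relaxation time is at most polynomial in the inverse temperature $\beta$. We show that it nevertheless equals $\exp(\frac23\beta+O(\log^3\beta))$ for large $\beta$ and every $n\ge\beta$. More generally, as $\beta\to\infty$, it equals $\exp(\beta A(n/\beta)+o(\beta))$ uniformly in $n$, where $A$ is a concave function given explicitly by the kneading determinants of the tent maps.

**Keywords:** Nonsmooth optimization; Langevin dynamics; Poincaré inequality; Kneading theory

## 1. Introduction

Let $T(t)=2|t|-1$. Nesterov's piecewise linear Chebyshev–Rosenbrock function is

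$$f(x)=\frac14|x_1-1|+\sum_{i=1}^{n-1}|r_i|,\qquad r_i=x_{i+1}-T(x_i).$$

Gürbüzbalaban and Overton [1] showed that $f$ has $2^{n-1}$ Clarke stationary points, of which only $x^*=[1,\dots,1]^T$ is a local minimizer. They all lie in the valley $S=\{x:r_1=\dots=r_{n-1}=0\}$, which zigzags through $[-1,1]^n$ in $2^{n-1}$ straight pieces. Descent methods have great difficulty in following it.

A method with noise need not follow the valley, since it can climb from one piece to another. How much does this help? Consider the diffusion

$$dX=-\nabla f(X)\,dt+\sqrt{2/\beta}\,dW,$$

reflected at the boundary of $[-1,1]^n$. The box contains all the stationary points and excludes the unbounded ends of $S$. The equilibrium $\mu_{n,\beta}$ has density proportional to $e^{-\beta f}$ on the box. The relaxation time, that is, the inverse spectral gap, is $\beta P(n,\beta)$, where $P(n,\beta)$ is the Poincaré constant of $\mu_{n,\beta}$.

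For a fixed smooth potential on a compact manifold, the exponential growth rate of the Poincaré constant in $\beta$ is the depth of the deepest spurious well [2]. Since $f$ has no such well, one expects the rate to be zero, and for fixed $n$ it is. We show that, as $\beta\to\infty$,

$$\frac1\beta\log P(n,\beta)-A(n/\beta)\to0\qquad\text{uniformly in }n,$$

for an explicit function $A$. Its slope is $\log4$ at the origin and decreases to $\log2$, after which $A$ becomes constant and equal to $\frac23$. Thus in high dimension the diffusion obeys an Arrhenius law, with activation energy $\frac23$, although there is no local minimizer to escape from.

The closest earlier result on Nesterov's functions is that of Jarre [3]. For a modification of the smooth variant, he showed that polygonal descent paths from a particular point need at least $0.72\cdot1.618^n$ segments. This does not constrain a method that can go uphill. Recent work on noisy subgradient methods [4,5] asks whether a nonminimizing stationary point is avoided, a local question. Low temperature estimates for Poincaré constants [2,6,7,8] treat a fixed potential, or require the temperature to be below a threshold that depends on it. At fixed temperature, spectral gaps uniform in $n$ are familiar for one-dimensional spin systems [9], and barriers of entropic origin are known in mean-field models [10]. We know of no earlier estimate of $P(n,\beta)$.

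Several ideas in the proofs are borrowed. Lemma 2 is the path argument of [2], with the dimension made explicit. The moves in Lemma 3(b) are those of the East model [11], and Theorem 1 uses the bisection method of [12]. Lemma 4 is a decomposition argument in the spirit of [13]. Kneading determinants are due to Milnor and Thurston [14], and the relation between entropy and the binary encoding of a kneading sequence appears in [15].

Section 2 contains the results and their proofs. Section 3 describes the function $A$.

## 2. Main results

Throughout, $\beta$ exceeds a sufficiently large absolute constant, and $c$ is an absolute constant that may change from line to line. We write $a\lesssim b$ for $a\le\beta^cb$, and $a\approx b$ if also $b\lesssim a$. Set $m=\lceil\log_2\beta\rceil$ and $M=m+1$.

**Definition 1** (*Poincaré constant*). For a probability measure $\mu$ on a box, $\mathcal P(\mu)$ is the least constant such that $\operatorname{Var}_\mu g\le\mathcal P(\mu)\int|\nabla g|^2d\mu$ for all Lipschitz $g$. We write $P(n,\beta)=\mathcal P(\mu_{n,\beta})$.

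We use two standard facts.

- **(P1)** Multiplying the density by a positive function whose maximum is at most $a$ times its minimum, and renormalizing, changes $\mathcal P$ by a factor of at most $a$ [16].
- **(P2)** A log-concave density on a convex body of diameter $d$ has $\mathcal P\le d^2/\pi^2$ [17].

A *word* is a finite sequence of signs. The inverse branches of $T$ are $\psi_\pm(t)=\pm(1+t)/2$, and for a word $w$ of length $\ell$ we put $\psi_w=\psi_{w_1}\circ\dots\circ\psi_{w_\ell}$. The intervals $\psi_w([-1,1])$ tile $[-1,1]$, and we order words of equal length by the positions of these intervals.

**Definition 2** (*Kneading data*). For $1\le\lambda\le2$, let $T_\lambda(t)=\lambda|t|-1$ on $[-1,1]$. A *$\lambda$-word* of length $\ell$ is the sequence of signs of $t,T_\lambda(t),\dots,T_\lambda^{\ell-1}(t)$, for some $t$ at which none of these vanishes. Let $\kappa_i$ be the sign of $T_\lambda^i(t)$ for all small $t>0$, and set

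$$D(\lambda)=1+\sum_{i\ge1}2^{-i}\kappa_1\cdots\kappa_i=2\lim_{i\to\infty}\psi_{+\kappa_1\dots\kappa_i}(0).$$

This is the kneading determinant of $T_\lambda$ evaluated at $\frac12$.

The points with a given $\lambda$-word of length $\ell$ form an interval of positive length at most $\lambda^{1-\ell}$. Consecutive letters of a $\lambda$-word again form a $\lambda$-word. We also need the following classical properties [14,18].

- **(K1)** The number $N_\lambda(\ell)$ of $\lambda$-words of length $\ell$ is $\lambda^{\ell+o(\ell)}$.
- **(K2)** The $\lambda$-word of $t$ is nondecreasing in $t$. Successive $\lambda$-words differ in exactly one letter, and that letter is followed by $\kappa_1\kappa_2\dots$.
- **(K3)** If $\lambda<\lambda'$, every $\lambda$-word is a $\lambda'$-word.

Here (K2) holds because $T_\lambda$ is even and has the same intervals of monotonicity as $T$. For (K3), note that $(\pm,w)$ is a $\lambda$-word exactly when $w$ is one and does not exceed the corresponding initial segment of $\kappa_2\kappa_3\dots$. The sets of words are therefore ordered by inclusion, and (K1) identifies the order. By (K2) and symmetry, every $\lambda$-word $w$ of length $q$ satisfies

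$$2|\psi_w(t)|\ge D(\lambda)-2^{2-q},\qquad t\in[-1,1].\tag{1}$$

**Example 1.** For $\lambda=1$ every $\kappa_i$ is negative, so $D(1)=\frac23$. For $\lambda=2$ the sequence is $-,+,+,\dots$, so $D(2)=0$. Any initial segment of the latter sequence persists for $\lambda$ near $2$, so $D(\lambda)\to0$ as $\lambda\to2$.

**Definition 3** (*Activation energy*). For $0\le E\le\frac23$, let

$$\Lambda(E)=\inf\{\lambda\in[1,2]:D(\lambda)\le E\},\qquad s(E)=\int_0^E\frac{du}{\log(2\Lambda(u))}.$$

Let $s_*=s(\frac23)$. The function $A$ is the inverse of $s(\cdot)$ on $[0,s_*]$, and equals $\frac23$ on $[s_*,\infty)$.

Note that $\Lambda$ is nonincreasing, that $\Lambda(E)<2$ for $E>0$, and that $s_*\le2/(3\log2)<0.97$.

The proofs require a class of measures that includes certain conditional laws of $\mu_{n,\beta}$. On $[-1,1]^2$, define

$$k(x,y)=\frac\beta2e^{-\beta|y-T(x)|}.$$

We have $\frac14\le\int k(x,y)\,dy\le1$. Since $T$ preserves Lebesgue measure, we also have $\int k(x,y)\,dx\le1$. Powers of $k$ denote iterated kernels. Let $G$ be the closed interval of radius $1/\beta$ about $-\frac13$, a fixed point of $T$.

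**Definition 4** (*Chain*). A *chain of length $n$* is a probability measure on $[-1,1]^n$ with density proportional to

$$e^{-\beta V(x_1)}\prod_{i<n}k(x_i,x_{i+1})\,\theta(x_n),$$

where $V$ is convex and 1-Lipschitz, and either $\theta=1$ (a *free* chain) or $\theta=k(\cdot,z)$ with $z\in G$ (a *pinned* chain). A chain is *flat* if $V=0$.

Thus $\mu_{n,\beta}$ is a free chain. For a word $w$ of length $\ell$, let $Q_w=\{x\in[-1,1]^\ell:w_ix_i\ge0\text{ for all }i\}$, and put

$$L_w\varphi(z)=2^\ell\int_{Q_w}\varphi(x_1)\prod_{i\le\ell}k(x_i,x_{i+1})\,dx,\qquad x_{\ell+1}=z.$$

**Lemma 1.** *Let $\log\varphi$ be $\beta$-Lipschitz and let $w$ have length $\ell$.*

*(a) $4^{-\ell}\varphi(\psi_w(z))\le L_w\varphi(z)\le2^\ell\varphi(\psi_w(z))$.*

*(b) If $\ell\ge m$ or $\varphi=1$, then $L_w\varphi(z)\approx L_w\varphi(z')$ for all $z,z'$.*

*(c) $k^M\approx1$. In a flat chain of length $n>M$, the density of $x_1$ is $\approx1$. In any chain of length $n\ge i+2M$, the conditional density of $x_{i+M}$ given $x_i$ is $\approx1$.*

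**Proof.** For a single letter,

$$L_\pm\varphi(z)=\int_{-1}^1\frac\beta2e^{-\beta|z-t|}\varphi(\psi_\pm(t))\,dt.\tag{2}$$

The logarithm of this function is again $\beta$-Lipschitz. The ratio $\varphi(\psi_\pm(t))/\varphi(\psi_\pm(z))$ lies between $e^{-\beta|z-t|/2}$ and $e^{\beta|z-t|/2}$. Integration gives (a) for $\ell=1$, and induction gives it in general.

If $\ell\ge m$, apply (a) to the last $m$ letters. Their inverse branch has a range of length at most $2/\beta$, and $8^m\approx1$, so (b) follows. If $\ell<m$ and $\varphi=1$, apply (a) directly.

Finally, $k^M(x,\cdot)$ is the average of $L_wk(x,\cdot)$ over words of length $m$, and its integral lies in $[4^{-M},1]$. Hence $k^M\approx1$ by (b). It follows that $k^j\theta(x)\approx k^j\theta(x')$ for $j\ge M$, which gives the remaining assertions. □

**Lemma 2.** *Let $Q\subset[-1,1]^d$ be a box with integer vertices, and let $U$ be Lipschitz with $|\partial_iU|\le3$. Suppose that every $x\in Q$ is joined to a fixed point $x^0$ by a path in $Q$ on which $U\le U(x)+H$. Then the measure proportional to $e^{-\beta U}$ on $Q$ has $\mathcal P\le\beta^{cd}e^{\beta H}$.*

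**Proof.** Cut $Q$ into at most $\beta^{cd}$ cubes of side $1/\lceil\beta\rceil$. On each, $\beta U$ varies by at most $3d$. Fix a cube $B_0$ containing $x^0$, and let $\bar g$ be the Lebesgue average of $g$ on $B_0$.

Every cube $B$ is joined to $B_0$ by a sequence of distinct cubes $B'$, successive ones sharing a face, on all of which $\beta U\le\min_B\beta U+\beta H+6d$. Applying (P2) to Lebesgue measure on successive pairs, and then the Cauchy–Schwarz inequality, we get

$$\int_B(g-\bar g)^2dx\le\beta^{cd}\sum_{B'}\int_{B'}|\nabla g|^2dx.$$

Multiply by $\max_Be^{-\beta U}$ and sum over $B$. □

Fix $x_{\ell+1}=z$. The only point of $Q_w$ with $r_1=\dots=r_\ell=0$ is the *backward orbit* $y=y(w,z)$, given by $y_j=\psi_{w_j\dots w_\ell}(z)$. Suppose $v$ differs from $w$ only in position $i$. We can join $y(w,z)$ to $y(v,z)$ by moving $x_i$ from $y_i$ to $-y_i$, holding the later coordinates fixed, and setting $x_j=\psi_{w_j}(x_{j+1})$ for $j<i$. We call this path a *flip*. Along it, $r_i$ is the only nonzero residual, $|r_i|\le2|y_i|$, and $x_1$ moves by at most $2|y_i|$.

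**Lemma 3.** *(a) A free chain of length $n$ has $\mathcal P\le\beta^{cn}$.*

*(b) A flat pinned chain of length $n$ has $\mathcal P\le\beta^{cn}e^{2\beta/3}$.*

**Proof.** (a) Hold $x_1$ fixed, let $x_{i+1}(t)$ be the projection of $T(x_i(t))+tr_i$ onto $[-1,1]$, and decrease $t$ from 1 to 0. No residual exceeds its initial modulus. Then move along $S$ until $x_1$ reaches a fixed minimizer of $V$. Lemma 2 applies with $H=0$.

(b) The potential $U=\sum_{i\le n}|r_i|$, with $x_{n+1}=z\in G$, is convex on each $Q_w$. We can therefore descend to $y(w,z)$ along a segment. If all letters after position $i$ are negative, then $2|y_i|\le\frac23+1/\beta$.

Flips of this kind connect all words. Indeed, by induction we can set the letters $2,\dots,n$ as we please. We can thus make them all negative, flip the first letter, and reset the others. Lemma 2 applies with $H=\frac23+1/\beta$. □

The next lemma adds $\ell$ coordinates at the left of a chain. Call words $v,w$ of length $\ell$ *$E$-adjacent* if they differ only in one position $i$, and $2|\psi_{w_i\dots w_\ell}(z^*)|\le E$ for some $z^*\in[-1,1]$. By (K2), successive $\lambda$-words are $D(\lambda)$-adjacent: take $z^*$ to encode the rest of the sequence $\kappa$.

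**Lemma 4.** *Let $\mu$ be a chain of length $\ell+n$, where $m\le\ell\le\beta$ and $n>M$. Let $\mu^\flat$ be the flat chain of length $n$ with the same $\theta$, and let $\rho_w=\mu\{(x_1,\dots,x_\ell)\in Q_w\}$. Let $E\ge0$, and assume that $V=0$ or $E=0$. Suppose that each word $w$ is joined to a fixed word $w^0$ by at most $K$ steps between $E$-adjacent words, all the words $v$ on the way satisfying $\rho_v\gtrsim\rho_w$. Then*

$$\mathcal P(\mu)\lesssim2^\ell K\,\Gamma,\qquad\Gamma:=\mathcal P(\mu^\flat)+\beta^{c\ell}e^{\beta E}.$$

**Proof.** Write $x=(u,\xi)$ with $u\in[-1,1]^\ell$, and put $z=\xi_1$ and $\varphi=e^{-\beta V}$. Conditioning on $w$ will mean conditioning on $u\in Q_w$. Define

$$g_w(\xi)=\mathbb E[g\mid w,\xi],\qquad\bar g_w=\mathbb E[g\mid w],\qquad e_w=\mathbb E[|\nabla g|^2\mid w].$$

Given $w$, the density of $\xi$ relative to $\mu^\flat$ is proportional to $L_w\varphi(z)$, so it is $\approx1$ by Lemma 1(b). Given $\xi$ as well, the density of $u$ is proportional to $e^{-\beta U}$, where $U=V(u_1)+\sum_{i\le\ell}|r_i|$ is convex on $Q_w$. By (P2),

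$$\operatorname{Var}(g\mid w,\xi)\le\ell\,\mathbb E[|\nabla_ug|^2\mid w,\xi].$$

The gradient of $g_w$ is $\mathbb E[\nabla_\xi g\mid w,\xi]$, with the additional term $-\beta\operatorname{Cov}(g,\partial_zU\mid w,\xi)$ in its first coordinate. Since $|\partial_zU|\le1$, we get $\mathbb E[|\nabla g_w|^2\mid w]\lesssim e_w$. By (P1) and the law of total variance,

$$\operatorname{Var}(g\mid w)\lesssim\Gamma e_w.\tag{3}$$

Now let $v,w$ be $E$-adjacent, and let $|z-z^*|\le1/\beta$. The point $y=y(w,z)$ minimizes $U$ on $Q_w$, because $|u_1-y_1|\le\frac12\sum|r_i|$ there and $V$ is 1-Lipschitz. The same holds for $v$. Using segments and one flip, we may apply Lemma 2 on $Q_v\cup Q_w$ with $H=E+2/\beta$. By Lemma 1(a), the masses of the two halves of this box differ by a factor of at most $e\,8^\ell$. Hence

$$(g_v(\xi)-g_w(\xi))^2\le\beta^{c\ell}e^{\beta E}\big(\mathbb E[|\nabla g|^2\mid v,\xi]+\mathbb E[|\nabla g|^2\mid w,\xi]\big).$$

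Average this with respect to $\nu=\mu^\flat(\,\cdot\mid|z-z^*|\le1/\beta)$. By Lemma 1(c), the density of $\nu$ relative to the law of $\xi$ given either word is $\lesssim1$. In particular $(\bar g_w-\int g_w\,d\nu)^2\lesssim\operatorname{Var}(g\mid w)$, and likewise for $v$. With (3), this gives

$$(\bar g_v-\bar g_w)^2\lesssim\Gamma(e_v+e_w).$$

We may assume that the given paths have no repetitions. The Cauchy–Schwarz inequality and $\rho_w\lesssim\rho_v$ then yield, for each $w$,

$$\rho_w(\bar g_w-\bar g_{w^0})^2\lesssim K\Gamma\sum_v\rho_ve_v=K\Gamma\int|\nabla g|^2d\mu.$$

Sum over the $2^\ell$ words and add (3), weighted by $\rho_w$. □

Let $p_n$ denote the Poincaré constant of the flat free chain of length $n$.

**Lemma 5.** *Let $n>M$.*

*(a) Any chain $\mu$ of length $m+n$ satisfies $\mathcal P(\mu)\lesssim\mathcal P(\mu^\flat)+\beta^{cm}$, where $\mu^\flat$ is as in Lemma 4.*

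*(b) Let $1\le\lambda<2$ and $\ell=\lfloor\sqrt\beta\rfloor$. If $\beta$ is large enough, depending on $\lambda$, then*

$$p_{n+\ell}\lesssim2^\ell N_\lambda(\ell)\big(p_n+\beta^{c\ell}e^{\beta D(\lambda)}\big).$$

**Proof.** (a) Every word of length $m$ is a 2-word, so successive words are 0-adjacent. By Lemma 1(a), $\rho_w\approx e^{-\beta V(\psi_w(0))}$ up to a common factor. This sequence is unimodal, since $V$ is convex. Move monotonically towards its maximum and apply Lemma 4 with $K=2^m$.

(b) We join $w$ to $(-,\dots,-)$ through the words $(w_1,\dots,w_j,-,\dots,-)$, for $j=\ell,\dots,0$. Let $t_\lambda=1/(1+\lambda)$, so that $T_\lambda(\pm t_\lambda)=-t_\lambda$. The $\lambda$-words of $\pm t_\lambda$ are $(\pm,-,\dots,-)$. If $w_j=+$, keep the first $j-1$ letters, and let the others run through the $\lambda$-words of $t$ as $t$ decreases from $t_\lambda$ to $-t_\lambda$. Altogether this takes at most $\ell N_\lambda(\ell)$ steps between $D(\lambda)$-adjacent words.

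It remains to compare masses. By Lemma 1(b), $\rho_v\approx L_v1(0)$ up to a common factor. Each word on the path has the form $(w',\tau)$, where $w'$ is an initial segment of $w$ and $\tau$ is a $\lambda$-word. We have

$$L_{(w',\tau)}1\ge(\min L_{w'}1)\,L_\tau1,\qquad L_w1\le\max L_{w'}1.$$

By Lemma 1(b), it suffices to prove that $L_\tau1(0)\ge\frac12$.

Since $T_\lambda(t)\le t-(2-\lambda)$ on $[0,1]$, runs of plus signs in $\lambda$-words have length at most some $B=B(\lambda)$. The coordinates of $y(\tau,0)$ thus have modulus at most $1-2^{-B-1}$. Run the recursion $x_j=\psi_{\tau_j}(x_{j+1}-r_j)$ backwards from $0$, with independent $r_j$ of density $\frac\beta2e^{-\beta|r|}$. By (2), $L_\tau1(0)$ is the probability that every $x_{j+1}-r_j$ lies in $[-1,1]$. This happens if all $|r_j|\le2^{-B-2}$, an event of probability at least $1-\ell\exp(-\beta2^{-B-2})\ge\frac12$. □

We can now prove a bound that does not depend on the dimension.

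**Theorem 1.** *For all sufficiently large $\beta$ and every $n\ge2$,*

$$P(n,\beta)\le\exp\big(\tfrac23\beta+c\log^3\beta\big).$$

**Proof.** Put $n_0=100M^2$. Lemma 3(a) covers $n\le n_0$. Let $F(t)$ be the supremum of $\mathcal P$ over all chains, free or pinned, with length in $[n_0/3,t]$. Lemmas 3 and 5(a) give

$$F(n_0)\le\exp\big(\tfrac23\beta+c\log^3\beta\big).$$

Consider a chain $\mu$ of length $n>n_0$, and let $j=\lfloor\sqrt n/(2M)\rfloor$. There are at least $\sqrt n/4$ disjoint integer intervals $(a,b]$, with $b=a+2jM$ and $n/3\le a<b\le2n/3$. Fix one. Let $\iota$ be the largest $i\in(a+jM,b]$ such that $x_i\in G$. Put $X=(x_1,\dots,x_a)$. Put $Y=(\iota,x_\iota,\dots,x_n)$ if $\iota$ exists, and $Y=x$ otherwise.

Given $X$, the remaining coordinates form a chain. Given $Y$, the remaining coordinates, if any, form a pinned chain. Both have length in $[n/3,2n/3]$. Consequently,

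$$\mathbb E\operatorname{Var}(g\mid X)+\mathbb E\operatorname{Var}(g\mid Y)\le F(2n/3)\int\Big(|\nabla g|^2+\sum_{a<i\le b}|\partial_ig|^2\Big)d\mu.\tag{4}$$

The coordinates form a Markov process. By Lemma 1(c), there is $\alpha=\beta^{-c}$ such that every $M$-step transition within $[a,b]$ dominates $\alpha$ times the uniform distribution, and gives $G$ probability at least $\alpha$. The law of $x_{a+jM}$ given $X$ therefore dominates a fixed measure of mass $1-(1-\alpha)^j$. Whatever the value of $x_{a+jM}$, the index $\iota$ exists with probability at least $1-(1-\alpha)^j$, and in that case $Y$ depends only on later coordinates. Thus the law of $Y$ given $X$ dominates a fixed measure of mass

$$\delta=\big(1-(1-\alpha)^j\big)^2.$$

Applying Jensen's inequality to the remaining mass $1-\delta$, we obtain $\operatorname{Var}\mathbb E[\gamma(Y)\mid X]\le(1-\delta)\operatorname{Var}\gamma(Y)$ for every $\gamma$. On functions of mean zero, the sum of the orthogonal projections $\mathbb E[\cdot\mid X]$ and $\mathbb E[\cdot\mid Y]$ hence has norm at most $1+\sqrt{1-\delta}$. The left side of (4) is therefore at least $(1-\sqrt{1-\delta})\operatorname{Var}g$. Averaging over the intervals gives

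$$\mathcal P(\mu)\le\frac{1+4/\sqrt n}{1-\sqrt{1-\delta}}\,F(2n/3).$$

The fraction is always $\lesssim1$, since $\delta\ge\alpha^2$. Once $n$ exceeds a suitable fixed power of $\beta$, we have $\alpha j\ge n^{1/4}$, and the fraction is at most $1+c/\sqrt n$. When we iterate, the lengths decrease geometrically. Those above this power of $\beta$ contribute a bounded product, and there are $O(\log\beta)$ others. Hence $F(t)\le\beta^{c\log\beta}F(n_0)$ for all $t$. □

For lower bounds we use the distribution function of a measure on words as a test function.

**Lemma 6.** *Let $2\le q<N\le\beta$ and $N+M\le n$. Let $\nu$ be a probability measure on words of length $N$ that begin with $(-,-)$. Let $a_j$ be the largest $\nu$-probability of an initial segment of length $j-1$. For $j\le N-q$, let $E_j\in[0,\frac23]$ satisfy $2|\psi_{w_j\dots w_N}(0)|\ge E_j$ on the support of $\nu$, and for $j>N-q$ put $E_j=0$. Then*

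$$\frac1{P(n,\beta)}\lesssim\beta^q\,e^{4\beta2^{-q}}\sum_{j=1}^N2^{-j}a_je^{-\beta E_j}.$$

**Proof.** Let $u=(x_{M+1},\dots,x_{M+N})$, and index the residuals accordingly. We claim that under $\mu_{n,\beta}$ the density of $u$ is $\approx\prod_{i<N}k(u_i,u_{i+1})$.

Integrating out the other coordinates produces factors depending on $u_1$ and on $u_N$. Each is $\approx$ a constant. This follows from Lemma 1(c), together with $4^{-i}\le k^i1\le1$ when fewer than $M$ coordinates remain on the right. Moreover, the integral of the product lies in $[1,2]$. Indeed, successive marginals are bounded by 1, and each of the $N-1$ steps loses mass at most $\int(1-\int k(x,y)\,dy)\,dx\le1/\beta$. This proves the claim.

Given $u$, choose independent signs $\varepsilon_i$, where the probability that $\varepsilon_i=+$ is the projection of $(1+\beta u_i)/2$ onto $[0,1]$. Define the Lipschitz function

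$$g(u)=\mathbb E\big[\nu\{w:w\le\varepsilon\}\mid u\big].$$

It equals 1 when $u_1\ge1/\beta$, and 0 when $u_1\le-1/\beta$ and $u_2\ge1/\beta$. Both events have probability $\gtrsim1$, so $\operatorname{Var}g\gtrsim1$.

Put $y_j=\psi_{\varepsilon_j\dots\varepsilon_N}(0)$. A word $w$ lying between $\varepsilon$ and the word obtained by reversing $\varepsilon_j$ has the same first $j-1$ letters as $\varepsilon$, and satisfies $|\psi_{w_j\dots w_N}(0)|\le|y_j|$. Writing $\nu[w']$ for the probability of an initial segment $w'$ of length $j-1$, we obtain

$$\int|\partial_jg|^2d\mu_{n,\beta}\lesssim\sum_{w'}\nu[w']^2\;\mathbb P\big(\varepsilon\text{ begins with }w',\ |u_j|\le1/\beta,\ 2|y_j|\ge E_j\big).\tag{5}$$

Because $k$ is even in its first argument, integrating $u_1,\dots,u_{j-1}$ in turn, with the prescribed signs, contributes at most $2^{1-j}$. Also $\sum\nu[w']^2\le a_j$. This suffices for $j>N-q$.

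For $j\le N-q$, note that $\big|u_i-\varepsilon_i|u_i|\big|\le2/\beta$, so

$$|u_i-y_i|\le\frac2\beta+\frac12\big(|r_i|+|u_{i+1}-y_{i+1}|\big).$$

Iterating $q$ times shows that the event in (5) forces

$$\sum_{i=j}^{j+q-1}|r_i|\ge E_j-\frac{10}\beta-2^{2-q}.$$

Since $\int_{\mathbf R}\frac\beta2e^{-\beta|r|}e^{(\beta-1)|r|}dr=\beta$, Markov's inequality shows that this condition contributes a factor $\lesssim\beta^qe^{-\beta E_j+4\beta2^{-q}}$. Summing (5) over $j$ proves the lemma. □

**Theorem 2.** *For all sufficiently large $\beta$ and every $n\ge\beta$,*

$$\big|\log P(n,\beta)-\tfrac23\beta\big|\le c\log^3\beta.$$

**Proof.** The upper bound is Theorem 1. For the lower bound, apply Lemma 6 with $N=\lfloor0.99\beta\rfloor$, $q=m$, and $\nu$ concentrated on $(-,\dots,-)$. By (1) with $\lambda=1$, we may take $E_j=\frac23-2^{2-q}$ for $j\le N-q$. As $0.99\log2>\frac23$, the sum in Lemma 6 is $\lesssim e^{-2\beta/3}$. □

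The final theorem covers all dimensions.

**Theorem 3.** *For Nesterov's function $f$ on $[-1,1]^n$, with $A$ as in Definition 3,*

$$\lim_{\beta\to\infty}\ \sup_{n\ge2}\ \Big|\frac1\beta\log P(n,\beta)-A(n/\beta)\Big|=0.$$

**Proof.** The density of $x_1$ is $\lesssim1$, so $P(n,\beta)\ge\operatorname{Var}x_1\gtrsim1$. In view of this, Theorem 1, and the continuity and monotonicity of $A$, it suffices to prove the following for each $E\in(0,\frac23)$ and $\sigma>0$.

1. If $\sigma<s(E)$, then $P(n,\beta)\le e^{\beta E+o(\beta)}$ uniformly for $n\le\sigma\beta$.
2. If $\sigma>s(E)$, then $P(n,\beta)\ge e^{\beta E-o(\beta)}$ uniformly for $n\ge\sigma\beta$.

In both parts $R$ is a large integer, independent of $\beta$, and $\eta=E/R$.

*Part 1.* For $h=1,\dots,R-1$, choose $\lambda_h<2$ with $D(\lambda_h)\le h\eta$ and $\lambda_h\le\Lambda(h\eta)+\eta$. The sums $\sum_h\eta/\log(2\lambda_h)$ tend to $s(E)$ as $R\to\infty$. Fix $R$ so that the sum exceeds $\sigma$.

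Let $\ell=\lfloor\sqrt\beta\rfloor$. Then $\beta^c=e^{o(\ell)}$ and $\beta^{c\ell}=e^{o(\beta)}$. By Lemma 5(b) and (K1), the quantity $\max\{p_n,\beta^{c\ell}e^{\beta h\eta}\}$ is multiplied by at most $(2\lambda_h)^{\ell+o(\ell)}$ when $n>M$ increases by $\ell$. A bound $p_n\le e^{\beta h\eta+o(\beta)}$ thus becomes at worst $e^{\beta(h+1)\eta+o(\beta)}$ over the next $\lceil\beta\eta/(\ell\log(2\lambda_h))\rceil$ such steps.

By Lemma 3(a), $p_n\le e^{o(\beta)}$ for $n\le M+\ell$. Starting from each $n\in(M,M+\ell]$ and taking $h=1,\dots,R-1$ in turn, we get $p_n\le e^{\beta E+o(\beta)}$ for all $n\le\sigma\beta$. Lemma 5(a) transfers this bound to $P(n,\beta)$ when $n>m+M$, and Lemma 3(a) covers smaller $n$.

*Part 2.* For $h=0,\dots,R-1$, put

$$\lambda_h=\max\{1,\Lambda(E-h\eta)-\eta\},\qquad n_h=\Big\lceil\frac{\beta\eta}{\log(2\lambda_h)}\Big\rceil,\qquad N=\sum_hn_h.$$

The slopes $\lambda_h$ are nondecreasing, and $D(\lambda_h)>E-h\eta$. Since $s(E)<\min\{\sigma,1\}$, we may fix $R$ so that $N+M\le\min\{\sigma,1\}\beta$ for large $\beta$.

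Fix $q\ge2$, and let $W_0$ consist of $q$ minus signs. Suppose that $W_h$ is a $\lambda_h$-word of length $q$, and let $J_h$ be the interval of points having that word. Choose $W_{h+1}$ of length $q$ so that the set

$$J_h'=\{t\in J_h:\text{letters }n_h+1,\dots,n_h+q\text{ of the }\lambda_h\text{-word of }t\text{ spell }W_{h+1}\}$$

has measure at least $2^{-q}|J_h|$. By (K3), $W_{h+1}$ is a $\lambda_{h+1}$-word when $h<R-1$, so the construction can continue. There are finitely many slopes and finitely many words of length $q$. Hence the measures $|J_h'|$ are bounded below independently of $\beta$.

Choose $t_h$ uniformly in $J_h'$, independently for each $h$. Let $\nu$ be the law of the word formed by concatenating the $\lambda_h$-words of length $n_h$ of the points $t_h$. Block $h$ begins with $W_h$. Thus any $q$ consecutive letters starting in block $h$ form a $\lambda_h$-word, even if they extend into the next block. By (1), for $j\le N-q$ in block $h$ we may take

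$$E_j=\max\{0,\,E-h\eta-2^{2-q}\}.$$

A prescribed initial segment of length $i$ in block $h$ has probability at most $\lambda_h^{1-i}/|J_h'|$. Since $(2\lambda_h)^{-n_h}\le e^{-\beta\eta}$, there is $C$, independent of $\beta$, such that

$$2^{-j}a_j\le Ce^{-\beta h\eta}\quad\text{for }j\text{ in block }h,\qquad2^{-j}a_j\le Ce^{-\beta E}\quad\text{for }j>N-q.$$

Lemma 6 now gives $P(n,\beta)\ge\exp(\beta E-8\beta2^{-q}-o(\beta))$. Since $q$ is arbitrary, the proof is complete. □

## 3. The shape of the exponent

Below saturation, Definition 3 says that $A'=\log2+\log\Lambda(A)$ almost everywhere. Hence $A$ is concave, and

$$\min\{s\log2,\tfrac23\}\le A(s)\le\min\{s\log4,\tfrac23\}.$$

The two terms in the derivative come from the two factors in Lemma 5(b). Each new coordinate halves the mass of a piece of the valley. It also multiplies by $\Lambda$ the number of pieces that must be visited when flips of height up to $A$ are available.

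By (K2) and (K3), $D$ is nonincreasing. It is positive for $\lambda<2$, because runs of plus signs are then bounded. Hence $\Lambda(E)\to2$ as $E\to0$, and $A'(0)=\log4$. This is the rate one expects from diffusion along a valley of length of order $2^n$.

Further values come from renormalization. Write $D_\lambda(t)=1+\sum_it^i\kappa_1\cdots\kappa_i$. For $1<\lambda\le\sqrt2$, the substitution $t=-(\lambda-1)u$ conjugates $T_\lambda^2$ on $[1-\lambda,\lambda-1]$ to $T_{\lambda^2}$. It follows that $D_\lambda(t)=(1-t)D_{\lambda^2}(t^2)$. In particular $D(\sqrt2)=\frac13$, and

$$\lim_{\lambda\downarrow1}D(\lambda)=E_\infty:=\prod_{i\ge0}\big(1-2^{-2^i}\big)=0.35018\ldots,$$

the generating function of the signed Thue–Morse sequence at $\frac12$.

Thus $\Lambda(E)=1$ for $E>E_\infty$, and $A$ has slope exactly $\log2$ while $E_\infty<A<\frac23$. Using $1\le\Lambda\le2$, together with $\Lambda(E)\ge\sqrt2$ for $E<\frac13$, we find

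$$0.70<s_*<0.81.$$

The limiting exponent is therefore already $\frac23$ when $n\ge0.81\beta$.

## 4. Conclusion

For the Langevin diffusion of $f$ on the box, the limits of low temperature and high dimension do not commute. The activation energy is zero in every fixed dimension and is $\frac23$ once $n\ge\beta$. Theorem 3 gives it for every ratio $n/\beta$.

The bottleneck in Theorem 2 is not at the Clarke stationary points found in [1], where a flip costs nothing. It comes from the fixed point $-\frac13$ of $T$. To pass it, the diffusion must either bring a long string of coordinates close to $-\frac13$ at once, or move one of them through zero at a cost of $\frac23$.

These results concern the continuous-time diffusion, and they determine its relaxation time only up to a factor $e^{o(\beta)}$ outside the range of Theorem 2. We have not treated discretizations, or Nesterov's two variants based on $2t^2-1$. It would be interesting to find the activation energies of those variants.
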